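\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\mbar}{\overline{\mu}_1^*}

\title{The Empirical Content of Bayesianism: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Molavi showed that a prior and a distribution of posteriors are consistent with Bayesian updating if and only if the mean posterior is at most a constant multiple of the prior. In his theorem, states form a separable metric space, posteriors are a measurable function of a signal ranging over the space of beliefs, and agents may misperceive the distribution of signals provided that the true distribution is at most a multiple of the perceived one. This paper proves the theorem in the same generality by reading both directions off one linear identity. The proof uses no densities and no supports, and it treats all values of the constant at once. The one device it keeps from the original, a signal that never occurs, cannot be avoided in general.
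\end{abstract}

\section{Introduction}

Since \citet{savage}, economists have modeled learning as conditioning a subjective probability on new information. An outside observer, however, rarely sees the whole of that probability. He may see what people believe before and after the news without seeing what news they expected. Which changes of belief would allow him to conclude that they are not conditioning?

\citet{molavi21} answers this question for an analyst who observes a common prior and the population distribution of posteriors on a separable metric state space. He lets agents be wrong about the distribution of signals, as long as they underweight no event by more than a fixed factor. The observations are then consistent with Bayes' rule exactly when the mean posterior is bounded by a multiple of the prior. His proof of sufficiency gives two constructions, one for when the multiple equals one and another for when it exceeds one. His proof of necessity is a separate argument that uses the Radon--Nikodym theorem and a lemma on bounded densities.

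This paper gives a shorter proof of the same theorem. The idea is to postpone normalization. After rescaling by a constant $c$, an admissible subjective distribution of signals is simply the true distribution plus a nonnegative measure $N$. The law of total probability then reads
\[
c\times\text{prior}\;=\;\text{mean posterior}\;+\;\text{integral of posteriors against }N .
\]
The last term is nonnegative, which proves necessity. It can be made equal to any finite nonnegative measure by placing $N$ on a signal that never occurs, which proves sufficiency. That the resulting subjective distribution has mass one follows from the same equation.

The use of a signal that never occurs is Molavi's, and for $c>1$ I arrive at the same subjective distribution as he does. The contribution is the argument, and neither the theorem nor the rationalizing distribution is new. I also show that this device cannot be removed. With at least two states, there are observations satisfying the bound whose every rationalization puts positive probability on a set of signals of true probability zero.

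The closest antecedent of the theorem is due to \citet{dz}. They show that, on a countable space, a single posterior can be obtained from a prior by conditioning in a larger space if and only if the ratio of the two is bounded. The idea of assigning the unused part of the prior to an event that does not happen is already present in their work, which \citet{huttegger} extends to sets of posteriors. \citet{am} and \citet{kg} treat agents who know the distribution of signals, \citet{sy} treat agents who know its support, and \citet{bh} also let the analyst observe agents' forecasts of their own beliefs. In a later revision, \citet{molavi25} phrases the bound as the requirement that the prior be a mixture of the mean posterior and another distribution, and he also studies a partition-based variant.\footnote{I know that revision only through its abstract. The theorem proved here, and the comparison of proofs in Section~\ref{sec:comparison}, refer to the version titled ``The Empirical Content of Bayesianism.''} None of these results is used below.

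\section{Setup}\label{sec:setup}

This section recalls the model of \citet{molavi21} and fixes notation.

\subsection{The Environment}

States belong to a separable metric space $X$ with Borel sigma-algebra $\mathcal{X}$. The set $\Delta(X)$ of probability distributions on $X$ carries the weak topology and its Borel sigma-algebra. Signals belong to $S\equiv\Delta(X)$, whose sigma-algebra I write as $\mathcal{S}$. A \emph{kernel} is a measurable map $\nu:S\to\Delta(X)$, and $\nu(s,D)$ is the probability that $\nu(s)$ gives to $D\in\mathcal{X}$.\footnote{For separable metric $X$, the space $\Delta(X)$ is separable and metrizable, and its Borel sigma-algebra is generated by the maps $\mu\mapsto\mu(D)$, $D\in\mathcal{X}$ \citep[Propositions 7.20 and 7.25]{bs}. So single signals are measurable sets, and this notion of kernel agrees with the usual one.}

Agents share a prior $\mu_0^*\in\Delta(X)$. Each draws a signal $s$ from the true distribution $\PP\in\Delta(S)$ and adopts the posterior $\varphi(s)$, where $\varphi$ is a kernel. The analyst sees $\mu_0^*$ and the distribution of posteriors $F_1^*=\PP\circ\varphi^{-1}$. The mean posterior is
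\[
\mbar(D)\equiv\int\mu(D)\,F_1^*(d\mu),\qquad D\in\mathcal{X}.
\]

\subsection{Bayes Plausibility}

Measures are nonnegative throughout, and inequalities between them hold set by set. Thus, for finite measures, $M\le M'$ says exactly that $M'-M$ is a measure.

\begin{definition}
A distribution $P$ is \emph{uniformly absolutely continuous} with respect to a distribution $Q$ if $P\le cQ$ for some constant $c>0$.
\end{definition}

For a finite measure $M$ on $S$ and a kernel $\nu$, let $M\otimes\nu$ be the measure on $X\times S$ with
\begin{equation}\label{eq:product}
(M\otimes\nu)(D\times E)=\int_E\nu(s,D)\,M(ds),\qquad D\in\mathcal{X},\ E\in\mathcal{S}.
\end{equation}
(The appendix recalls this textbook construction.) Its $S$-marginal is $M$, and I denote its $X$-marginal by $M\nu\equiv\int\nu(s,\cdot)\,M(ds)$. A distribution $\QQ$ on $X\times S$, with marginals $\QQ_X$ and $\QQ_S$, has $\nu$ as a \emph{regular conditional probability} if $\QQ=\QQ_S\otimes\nu$. Agents who update by $\nu$ have posteriors distributed according to $F_\nu\equiv\PP\circ\nu^{-1}$.

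\begin{definition}\label{def:bayes}
Fix $\PP$. The pair $(\mu_0^*,F_1^*)$ is \emph{consistent with Bayesianism} if some $\QQ\in\Delta(X\times S)$ has the following properties:
\begin{itemize}
\item[(a)] $\QQ_X=\mu_0^*$;
\item[(b)] $\PP\le c\,\QQ_S$ for some $c>0$;
\item[(c)] $F_\nu=F_1^*$ for some regular conditional probability $\nu$ of $\QQ$.
\end{itemize}
Such a $\QQ$ is said to \emph{rationalize} the pair.
\end{definition}

\section{The Empirical Content of Bayesianism}

\subsection{The Main Result}

\begin{theorem}[\citealp{molavi21}]\label{thm:main}
Let $X$ be a separable metric space, let $\PP$ be a distribution on $S=\Delta(X)$, and let $F_1^*=\PP\circ\varphi^{-1}$ for a kernel $\varphi$. Then $(\mu_0^*,F_1^*)$ is consistent with Bayesianism if and only if $\mbar$ is uniformly absolutely continuous with respect to $\mu_0^*$.
\end{theorem}

Both directions use one identity. If a kernel $\nu$ satisfies $F_\nu=F_1^*$, then $\PP\nu=\mbar$ by a change of variables. Hence, for every finite measure $N$ on $S$,
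\begin{equation}\label{eq:key}
(\PP+N)\nu=\mbar+N\nu .
\end{equation}

\begin{proof}[Proof of the ``if'' direction]
If $X$ is a single point, the only distribution on $X\times S$ rationalizes the pair. Otherwise $S$ contains a line segment and so is uncountable. As $\PP$ has at most countably many atoms, some signal $z$ has $\PP(\{z\})=0$.

Suppose $\mbar\le c\mu_0^*$. Like any finite measure, $c\mu_0^*-\mbar$ can be written as $a\rho$ with $a\ge0$ and $\rho\in\Delta(X)$. Let $\nu$ equal $\rho$ at $z$ and $\varphi$ elsewhere, and put
\[
\QQ\equiv\tfrac1c\,(\PP+a\delta_z)\otimes\nu,
\]
where $\delta_z$ is the point mass at $z$. Since $\nu=\varphi$ $\PP$-almost surely, $F_\nu=F_1^*$, which is (c). Next, $c\,\QQ_S=\PP+a\delta_z\ge\PP$, which is (b). Finally, \eqref{eq:key} gives $c\,\QQ_X=\mbar+a\rho=c\mu_0^*$. This is (a), and it also shows that $\QQ$ has mass one.
\end{proof}

\begin{proof}[Proof of the ``only if'' direction]
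Take $\QQ$, $c$, and $\nu$ as in Definition~\ref{def:bayes}. By (b), $N\equiv c\,\QQ_S-\PP$ is a finite measure. By (a), (c), and \eqref{eq:key},
\[
c\mu_0^*=c\,\QQ_S\nu=(\PP+N)\nu=\mbar+N\nu\ge\mbar. \qedhere
\]
\end{proof}

\subsection{Special Cases}

Two further results of \citet{molavi21} follow at once. Both are stated under the hypotheses of Theorem~\ref{thm:main}. The first is the familiar martingale condition for agents who know the distribution of signals.

\begin{corollary}
Some $\QQ$ with $\QQ_S=\PP$ rationalizes $(\mu_0^*,F_1^*)$ if and only if $\mbar=\mu_0^*$.
\end{corollary}

\begin{proof}
Neither direction of the proof above changes the constant $c$. Take $c=1$, and note that two probability distributions are equal if one is bounded by the other.
\end{proof}

\begin{corollary}
If $X$ is finite, $(\mu_0^*,F_1^*)$ is consistent with Bayesianism if and only if $\supp\mbar\subseteq\supp\mu_0^*$.
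\end{corollary}

\begin{proof}
The bound $\mbar\le c\mu_0^*$ implies the inclusion. Conversely, the inclusion implies the bound with $c$ equal to the largest ratio $\mbar(\{x\})/\mu_0^*(\{x\})$ over $x\in\supp\mu_0^*$.
\end{proof}

With finitely many states and realized signals, the proof amounts to adding a column to a table.

\begin{example}
Consider the data in Molavi's example. The prior on $X=\{H,L\}$ is uniform. A signal $s_1$ has true probability $1/4$ and moves the belief in $H$ to $0.8$. A signal $s_2$ has true probability $3/4$ and moves it to $1$. Give each signal a column containing its true probability times its posterior, so that the row sums are $\mbar=(0.95,0.05)$. Take $c=2$, and add a column $z$ that raises the row sums to $c\mu_0^*=(1,1)$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|cc|c}
 & s_1 & s_2 & z\\ \hline
H & 0.20 & 0.75 & 0.05\\
L & 0.05 & 0 & 0.95
\end{array}
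\]
Halving every entry gives $\QQ$. Its row sums are the prior, and the posteriors after $s_1$ and $s_2$ are unchanged. In general, the theorem's condition says that for some $c$ the added column has no negative entry.
\end{example}

\section{Discussion}

This section identifies what the proof needs and compares it with the original.

\subsection{Assumptions}

The proof uses the assumption $S=\Delta(X)$ only to find the signal $z$. The next result shows that something like $z$ is indispensable. In it, $X$ and $S$ are arbitrary measurable spaces, and $\Delta(X)$ has the sigma-algebra generated by the maps $\mu\mapsto\mu(D)$. The definitions of Section~\ref{sec:setup} are otherwise unchanged.

\begin{proposition}\label{prop:null}
Let $(X,\mathcal{X})$ be a measurable space with $\mathcal{X}\neq\{\emptyset,X\}$, and let $(S,\mathcal{S},\PP)$ be a probability space. The equivalence in Theorem~\ref{thm:main} holds for every prior $\mu_0^*$ and every kernel $\varphi$ if and only if some nonempty $Z\in\mathcal{S}$ has $\PP(Z)=0$.
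\end{proposition}

\begin{proof}
Given such a $Z$, pick $z\in Z$ and repeat the proof of Theorem~\ref{thm:main}, with $\nu$ equal to $\rho$ on $Z$ and to $\varphi$ elsewhere.

For the converse, choose $D\in\mathcal{X}$ and states $x\in D$ and $y\notin D$. Let $\mu_0^*=\frac12(\delta_x+\delta_y)$, and let $\varphi(s)=\delta_x$ for all $s$. Then $\mbar=\delta_x\le2\mu_0^*$, so by hypothesis some $\QQ$ and $\nu$ satisfy (a)--(c). For any such $\QQ$ and $\nu$, let $Z\equiv\{s:\nu(s,D)<1\}$. By (c), $\PP(Z)=0$. By (a),
\[
\tfrac12=\int\nu(s,D)\,\QQ_S(ds)\ge1-\QQ_S(Z).
\]
So $\QQ_S(Z)\ge\frac12$, and $Z$ is nonempty.
\end{proof}

The observations in this proof are available in Molavi's setting whenever there are two states, whatever $\PP$ may be. Every rationalization of them puts probability at least one half on signals that almost surely do not occur. A proof of the theorem therefore cannot get by with reweighting the signals that do occur.

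\subsection{Comparison with the Original Proof}\label{sec:comparison}

Four parts of the argument in \citet{molavi21} are no longer needed.
\begin{itemize}
\item[1.] \emph{Densities.} The original proves that uniform absolute continuity is equivalent to a bounded Radon--Nikodym derivative and applies this lemma to $d\PP/d\QQ_S$. Here the subtraction $N=c\,\QQ_S-\PP$ takes the place of both the lemma and the Radon--Nikodym theorem.
\item[2.] \emph{Cases for the constant.} The original shows that $c\ge1$ and that $c=1$ forces $\mbar=\mu_0^*$. It then builds and verifies one model for $c>1$ and another for $c=1$. Here one formula covers both, and only the trivial one-point state space is set aside.
\item[3.] \emph{Normalization.} The original writes down the posterior at the extra signal and checks the axioms of probability for it. Here neither $a$ nor $\rho$ is computed, and the mass of $\QQ$ comes out of condition (a).
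\item[4.] \emph{Supports.} The original defines $\nu$ in pieces according to whether $\varphi(s)\in\supp F_1^*$, and it identifies $\supp\PP$ with $\varphi^{-1}(\supp F_1^*)$. These sets can differ, for instance when $\varphi$ is constant and $\PP$ is a point mass, although this does not affect the truth of the theorem. Here $\varphi$ is changed at one point, and supports play no role.
\end{itemize}
What remains is the linearity of the integral and the null signal, which Proposition~\ref{prop:null} shows to be necessary.

\appendix
\section*{Technical Appendix}

For completeness, I recall why \eqref{eq:product} defines a measure, a standard fact on which the original proof also relies. For $A\in\mathcal{X}\otimes\mathcal{S}$, let $A_s\equiv\{x:(x,s)\in A\}\in\mathcal{X}$. The sets $A$ for which $s\mapsto\nu(s,A_s)$ is measurable form a Dynkin system containing the measurable rectangles, so they exhaust $\mathcal{X}\otimes\mathcal{S}$. The set function $A\mapsto\int\nu(s,A_s)\,M(ds)$ is countably additive by monotone convergence, and it satisfies \eqref{eq:product}. It is the only such measure, since two finite measures that agree on all measurable rectangles are equal.

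\end{document}
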